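# Nonmonotone approximations and the strong subdifferential sum formula in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Correa, Hantoute and Jourani wrote the approximate subdifferential of a sum $f+g$ of convex functions as a norm limit of sums of approximate subdifferentials of approximating functions. For nondecreasing approximations, their formula is equivalent to a closure condition on $f^*\square g^*$. We show that in every nonreflexive Banach space, other approximations can restore the formula for some pairs violating that condition. In separable Banach spaces, we determine the functions $g$ for which the formula can be obtained whatever the partner $f$. The criterion is geometric: a closed bounded convex subset of a sublevel set of $g$ must be weakly compact whenever it is *pinned*, meaning that none of its points can move inside $\operatorname{dom}g$ along a nonzero vector of some infinite-dimensional compact symmetric convex set. The approximations are explicit continuous convex functions. The criterion is necessary in every Banach space.

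**Key words.** Convex functions, approximate subdifferential, sum formula, Moreau-Yosida envelope, facial reduction, weak compactness.

**Mathematics Subject Classification (2020):** 49J52 - 52A41 - 46N10 - 46B10

## 1 Introduction

Let $f,g$ be proper lower semicontinuous (lsc) convex functions on a Banach space $X$, with intersecting domains. The formula of Hiriart-Urruty and Phelps [7] describes $\partial_\varepsilon(f+g)$ through weak\* closures. In reflexive spaces norm limits suffice, as in Thibault's calculus [14]. Correa, Hantoute and Jourani [4] replaced $f,g$ by approximating sequences $(f_k),(g_k)$. They obtained a formula with norm limits whenever the norm and weak\* closures of $f^*\square g^*$ agree, and they proved this condition necessary when the sequences are nondecreasing.

Their converse leaves open whether the obstruction belongs to the functions or to the way they are approximated. If the closure condition fails, can other approximations restore the formula? We show that they often can. We then determine, for separable $X$, all functions $g$ for which this works with every partner $f$. For example, it works for the indicator functions of the unit ball of $c_0$, of any strictly convex ball, and of the positive cone of the James space. It fails for the unit ball of $\ell_1$ and for the positive cone of $c_0$. For a closed subspace of any Banach space, it works exactly when the subspace is reflexive or has finite codimension.

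The closest earlier result is [4, Theorem 3]. Pairs violating the closure condition exist in every nonreflexive Banach space [16], and related characterizations for fixed, possibly nonconvex, functions appear in [5]. We know of no result on restoring the formula through the choice of approximations. Our construction uses the facial reduction of Borwein and Wolkowicz [3], continued transfinitely as in lexicographic separation [10]. In finite dimensions, Scott [13] obtains exact calculus rules by restricting both functions to suitable faces. Such restrictions do not approximate the original functions, and we have to combine them with sequences that do. The Baire category argument of Section 5 is related to the increasing convex covers studied in [6, 9].

Section 2 contains notation and a first example. Section 3 gives the form that [4, Theorem 3] takes without monotonicity. The approximations are constructed in Section 4. The main result, Theorem 5, is proved in Section 5.

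## 2 Preliminary results and notation

Throughout, $X$ is a real Banach space with closed unit ball $B_X$, and $\Gamma_0(X)$ is the set of proper lsc convex functions on $X$. By a *pair* we mean $f,g\in\Gamma_0(X)$ with $\operatorname{dom}f\cap\operatorname{dom}g\neq\emptyset$. We write $\mathrm I_A$ for an indicator function, $f^*$ and $f^{**}$ for the conjugate on $X^*$ and the biconjugate on $X^{**}$, and $\square$ for inf-convolution. Unless stated otherwise, limits and closures refer to the norm. The Moreau-Yosida envelope
$$e_\lambda f(x):=\inf_{y\in X}\Big\{f(y)+\frac{\|y-x\|^2}{2\lambda}\Big\}$$
is finite, continuous and convex. It increases to $f$ as $\lambda\searrow0$, and $(e_\lambda f)^*=f^*+\frac\lambda2\|\cdot\|^2$.

Recall that $x^*\in\partial_\varepsilon f(x)$ means $f(x)+f^*(x^*)\le\langle x^*,x\rangle+\varepsilon$. We put
$$S_\delta(f,g;x):=\bigcup_{\substack{\delta_1+\delta_2=\delta\\ \delta_1,\delta_2\ge0}}\partial_{\delta_1}f(x)+\partial_{\delta_2}g(x).$$
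By the Fenchel inequality, this set consists of the sums $u^*+v^*$ such that
$$(f+g)(x)+f^*(u^*)+g^*(v^*)\le\langle u^*+v^*,x\rangle+\delta. \tag{1}$$

A sequence $(f_k)\subset\Gamma_0(X)$ is *admissible* for $f$ if it converges pointwise to $f$ and every $x^*\in X^*$ is the limit of a sequence $(u_k^*)$ with $\limsup_kf_k^*(u_k^*)\le f^*(x^*)$. These are the hypotheses of [4] for the norm topology. We study the formulas
$$\partial_\varepsilon(f+g)(x)=\bigcap_{\delta>\varepsilon}\liminf_{k\to\infty}S_\delta(f_k,g_k;x)\quad\forall x\in X,\ \forall\varepsilon\ge0, \tag{2}$$
$$\partial_\varepsilon(f+g)(x)=\bigcap_{\delta>\varepsilon}\operatorname{cl}\Big(\bigcup_n\bigcap_{k\ge n}S_\delta(f_k,g_k;x)\Big)\quad\forall x\in X,\ \forall\varepsilon\ge0, \tag{3}$$
and the closure condition
$$\overline{f^*\square g^*}=\overline{f^*\square g^*}^{\,w^*}. \tag{4}$$
Here $\liminf$ and $\limsup$ of sets are the Painlevé-Kuratowski limits. The right-hand side of (4) equals $(f+g)^*$.

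Passing to the limit in the subgradient inequality shows that pointwise convergence alone gives "$\supset$" in (2). Hence it also gives "$\supset$" in (3), and (3) implies (2). We call a pair **restorable** if (2) holds for some admissible sequences.

**Theorem A** ([4, Theorems 1 and 3])**:** *Let $(f_k),(g_k)$ be admissible for a pair $(f,g)$. Then (4) implies (2). If the sequences are nondecreasing, then (2), (3) and (4) are equivalent.*

We also need the following standard facts (see [15]).

**Theorem B:** *Let $(f,g)$ be a pair.*

(a) *For $\varphi\in\Gamma_0(X)$, we have $\overline{f^*\square g^*}\le\varphi^*$ if and only if $f^{**}+g^{**}\ge\varphi^{**}$. In particular, (4) is equivalent to $f^{**}+g^{**}\ge(f+g)^{**}$.*

(b) *If $\mathbb R_+(\operatorname{dom}g-\operatorname{dom}f)$ is a closed subspace, then $(f+g)^*=f^*\square g^*$, and so (4) holds.*

(c) *If $z\in\operatorname{dom}f^{**}$, there is $r>0$ such that, for every $\eta>0$, the point $z$ lies in the weak\* closure of $\{x\in rB_X\mid f(x)\le f^{**}(z)+\eta\}$.*

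**Proof.** The convex function $f^*\square g^*$ is proper, has a continuous affine minorant, and has conjugate $f^{**}+g^{**}$. So (a) follows from the Fenchel-Moreau theorem. Assertion (b) is the Attouch-Brézis theorem [1]. For large $r$, it gives $(f+\mathrm I_{rB_X})^{**}(z)=f^{**}(z)$. This yields (c), because the epigraph of a biconjugate is the weak\* closure of the original epigraph. ■

In a reflexive space (4) always holds. In every other Banach space, the monotonicity in Theorem A is essential.

**Example 1** Let $X$ be nonreflexive. By James's theorem [8], some norm-one functional $a^*$ does not attain its norm. Put $H:=\{x\mid\langle a^*,x\rangle=1\}$, fix $x_0\in H$, and let $C:=\operatorname{co}(B_X\cup\{x_0\})$. This set is closed, and $a^*<1$ on $C\setminus\{x_0\}$. Take $f:=\mathrm I_C$ and $g:=\mathrm I_H$, so that $f+g=\mathrm I_{\{x_0\}}$.

There is $z\in B_{X^{**}}$ with $\langle z,a^*\rangle=1$. Then $z\ne x_0$ and $f^{**}(z)=g^{**}(z)=0$, so (4) fails.

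Now let $g_k:=g$, and let $f_k$ be the indicator function of
$$\{x\in C\mid\|x-x_0\|\le k(1-\langle a^*,x\rangle)\}.$$
The sequence $(f_k)$ decreases to $f$. It is admissible because $f_k^*\le f^*$. For each $x^*\in X^*$ we have
$$x^*+k\|x^*\|a^*\in\partial f_k(x_0),\qquad-k\|x^*\|a^*\in\partial g_k(x_0).$$
Thus $S_\delta(f_k,g_k;x_0)=X^*$, and both (2) and (3) hold.

## 3 Calculus in the bidual setting

Nondecreasing approximations never improve on the constant ones. The next theorem shows that nonincreasing approximations achieve every possible improvement in (2).

**Theorem 1** *A pair $(f,g)$ is restorable if and only if there are nonincreasing sequences $(F_k),(G_k)\subset\Gamma_0(X)$, converging pointwise to $f$ and $g$, such that*
$$F_k^{**}+G_k^{**}\ge(f+g)^{**}\quad\text{for all }k. \tag{5}$$

**Proof.** Suppose that (2) holds for $(f_k),(g_k)$. Put $F_k:=\sup_{j\ge k}f_j$ and $G_k:=\sup_{j\ge k}g_j$. These sequences decrease to $f$ and $g$. After dropping finitely many terms, each $(F_k,G_k)$ is a pair.

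Let $x^*\in\operatorname{dom}(f+g)^*$ and $\varepsilon>0$. Choose $x$ with $x^*\in\partial_\varepsilon(f+g)(x)$. By (2), there are $x_j^*\in S_{2\varepsilon}(f_j,g_j;x)$ converging to $x^*$. For $j\ge k$ we have $F_k^*\le f_j^*$ and $G_k^*\le g_j^*$, so (1) gives
$$F_k^*\square G_k^*(x_j^*)\le\langle x_j^*,x\rangle-(f_j+g_j)(x)+2\varepsilon.$$
Letting $j\to\infty$, we get $\overline{F_k^*\square G_k^*}(x^*)\le(f+g)^*(x^*)+2\varepsilon$. As $\varepsilon$ is arbitrary, Theorem B(a) yields (5).

Conversely, the sequences $(F_k),(G_k)$ are admissible, since $F_k^*\le f^*$ and $G_k^*\le g^*$. Let $x^*\in\partial_\varepsilon(f+g)(x)$ and $\delta>\varepsilon$. For large $k$, Theorem B(a) and (5) provide $u_k^*,v_k^*$ with
$$\|u_k^*+v_k^*-x^*\|<\tfrac1k,\qquad F_k^*(u_k^*)+G_k^*(v_k^*)<(f+g)^*(x^*)+\tfrac1k.$$
By (1) and pointwise convergence, $u_k^*+v_k^*\in S_\delta(F_k,G_k;x)$ for all large $k$. ■

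**Corollary 2** *Let $L,L'$ be closed subspaces of $X$. The pair $(\mathrm I_L,\mathrm I_{L'})$ is restorable if and only if it satisfies (4).*

**Proof.** Sufficiency follows from Theorem A. For necessity, take $F_k,G_k$ as in Theorem 1. The closed symmetric convex sets $\{x\in L\mid F_k(\pm x)\le1\}$ increase to $L$, and similarly for $L'$. By Baire's theorem, there are $k$ and $r>0$ with $F_k\le1$ on $rB_L$ and $G_k\le1$ on $rB_{L'}$.

Hence $F_k^{**}+G_k^{**}\le2$ on $L^{\perp\perp}\cap L'^{\perp\perp}\cap rB_{X^{**}}$. By (5), $L^{\perp\perp}\cap L'^{\perp\perp}\subset(L\cap L')^{\perp\perp}$, which is (4). ■

## 4 Calculus rules by facial reduction

Our statements are invariant under translation. In this section we therefore assume that $0\in\operatorname{dom}f\cap\operatorname{dom}g$.

Let $\gamma$ be an ordinal and $(x_\alpha^*)_{\alpha<\gamma}\subset B_{X^*}$. Put $X_\alpha:=\bigcap_{\beta<\alpha}\ker x_\beta^*$, with $X_0:=X$. We call the family a *reduction* of $(f,g)$ if, for each $\alpha<\gamma$, the functional $x_\alpha^*$ does not vanish identically on $X_\alpha$ and
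$$x_\alpha^*\le0\ \text{ on }X_\alpha\cap\operatorname{dom}f,\qquad x_\alpha^*\ge0\ \text{ on }X_\alpha\cap\operatorname{dom}g. \tag{6}$$
We set
$$Y:=X_\gamma,\qquad\hat f:=f+\mathrm I_Y,\qquad\hat g:=g+\mathrm I_Y.$$
If $x\notin Y$, consider the least $\alpha$ with $\langle x_\alpha^*,x\rangle\ne0$. This number is negative when $x\in\operatorname{dom}f$ and positive when $x\in\operatorname{dom}g$. Consequently $\operatorname{dom}f\cap\operatorname{dom}g\subset Y$ and $\hat f+\hat g=f+g$.

**Theorem 3** *Suppose that $(f,g)$ has a reduction of countable length for which $(\hat f,\hat g)$ satisfies (4). Then there are $p_k^*\in Y^\perp$ such that the continuous convex functions*
$$f_k:=\max\{e_{1/k}f,\ e_{1/k}\hat f+p_k^*\},\qquad g_k:=\max\{e_{1/k}g,\ e_{1/k}\hat g-p_k^*\} \tag{7}$$
*are admissible for $f$ and $g$ and satisfy (2) and (3).*

**Proof.** Write $\{\alpha\mid\alpha<\gamma\}$ as the union of a nondecreasing sequence of finite sets $\Lambda_k$. Let $n_k(\alpha)$ be the number of elements of $\Lambda_k$ greater than $\alpha$, and define
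$$p_k^*:=\sum_{\alpha\in\Lambda_k}(k+1)^{2+n_k(\alpha)}x_\alpha^*\in Y^\perp.$$
Let $x\notin Y$, and let $\alpha$ be least with $\langle x_\alpha^*,x\rangle\neq0$. As soon as $\alpha\in\Lambda_k$,
$$\langle p_k^*,x\rangle=(k+1)^{2+n_k(\alpha)}\big(\langle x_\alpha^*,x\rangle+\rho_k\big),\qquad|\rho_k|\le\|x\|/k.$$
Therefore $\langle p_k^*,x\rangle/k$ tends to $-\infty$ on $\operatorname{dom}f\setminus Y$ and to $+\infty$ on $\operatorname{dom}g\setminus Y$.

We check that $f_k\to f$ pointwise. Off $\operatorname{dom}f$, this follows from $f_k\ge e_{1/k}f$. On $Y$ we have $e_{1/k}f\le f_k\le f$. For $x\in\operatorname{dom}f\setminus Y$,
$$e_{1/k}\hat f(x)+\langle p_k^*,x\rangle\le f(0)+\tfrac k2\|x\|^2+\langle p_k^*,x\rangle\to-\infty,$$
so $f_k(x)=e_{1/k}f(x)$ for large $k$. Moreover $f_k^*\le f^*+\frac1{2k}\|\cdot\|^2$, and thus $(f_k)$ is admissible. The same arguments apply to $(g_k)$.

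Now let $x^*\in\partial_\varepsilon(f+g)(x)$ and $\delta>\varepsilon$. Then $x\in Y$. Since $\overline{\hat f^*\square\hat g^*}=(f+g)^*$, the functional $x^*$ is a limit of sums $u^*+v^*$ satisfying
$$(f+g)(x)+\hat f^*(u^*)+\hat g^*(v^*)<\langle u^*+v^*,x\rangle+\delta.$$
Fix such $u^*,v^*$. From (7),
$$f_k^*(u^*+p_k^*)\le\hat f^*(u^*)+\frac{\|u^*\|^2}{2k},\qquad g_k^*(v^*-p_k^*)\le\hat g^*(v^*)+\frac{\|v^*\|^2}{2k}.$$
By (1), the sum $u^*+v^*=(u^*+p_k^*)+(v^*-p_k^*)$ belongs to $S_\delta(f_k,g_k;x)$ for all large $k$. This proves (3), and hence (2). ■

The following compactness test will be applied to the reduced pair.

**Lemma 4** *Let $(f,g)$ be a pair. Assume that $(w_j)$ has a weakly convergent subsequence whenever $(c_j),(w_j)$ are bounded sequences with*
$$\sup_jf(c_j)<\infty,\qquad\sup_jg(w_j)<\infty,\qquad\|c_j-w_j\|\to0. \tag{8}$$
*Then (4) holds.*

**Proof.** Fix $z\in\operatorname{dom}f^{**}\cap\operatorname{dom}g^{**}$ and $x^*\in X^*$. By Theorem B(c), there is $r$ such that $z$ lies in the weak\* closures of all the convex sets
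$$\{c\in rB_X\mid f(c)\le f^{**}(z)+\tfrac1j\},$$
$$\{w\in rB_X\mid g(w)\le g^{**}(z)+\tfrac1j,\ \langle x^*,w\rangle\ge\langle z,x^*\rangle-\tfrac1j\}.$$
For each $j$, these two sets cannot be strongly separated. So they contain points $c_j$ and $w_j$, respectively, with $\|c_j-w_j\|<1/j$.

Along a subsequence, both $c_j$ and $w_j$ converge weakly to some $w$. Weak lower semicontinuity gives
$$(f+g)^*(x^*)\ge\langle x^*,w\rangle-f(w)-g(w)\ge\langle z,x^*\rangle-f^{**}(z)-g^{**}(z).$$
As $x^*$ is arbitrary, $f^{**}(z)+g^{**}(z)\ge(f+g)^{**}(z)$. Theorem B(a) applies. ■

## 5 Functions that admit every partner

Let $g\in\Gamma_0(X)$. We call a nonempty set $W\subset\operatorname{dom}g$ **pinned** if there is a compact symmetric convex set $K$, with infinite-dimensional span, such that
$$w+v\notin\operatorname{dom}g\quad\text{for all }w\in W,\ v\in K\setminus\{0\}. \tag{9}$$

**Theorem 5** *Let $X$ be a separable Banach space and $g\in\Gamma_0(X)$. The following assertions are equivalent:*

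(i) *every pinned closed bounded convex set on which $g$ is bounded above is weakly compact;*

(ii) *for every pair $(f,g)$, there are admissible sequences of continuous convex functions satisfying (2) and (3);*

(iii) *every pair $(f,g)$ is restorable;*

(iv) *for every closed bounded convex set $C$, every $x\in C\cap\operatorname{dom}g$ and every $x^*\in\partial(\mathrm I_C+g)(x)$, there are $(f_k),(g_k)\subset\Gamma_0(X)$, converging pointwise to $\mathrm I_C$ and $g$, such that*
$$x^*\in\limsup_{k\to\infty}\big(\partial_1f_k(x)+\partial_1g_k(x)\big).$$

*The implications* (ii) $\Rightarrow$ (iii) $\Rightarrow$ (iv) $\Rightarrow$ (i) *hold in every Banach space.*

Assertion (iv) allows the approximations to depend on the subgradient and requires nothing of their conjugates. So when (i) fails, a single subgradient is out of reach of all pointwise approximations.

The proof uses three lemmas. The first is a version of a classical rescaling argument (compare [11]).

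**Lemma 6** *Let $(r_i)_{i\ge1}\subset X$ be linearly independent. Let $N_1\subset N_2\subset\cdots$ be closed sets, each meeting $\operatorname{span}\{r_i\}$ exactly in $\{0\}$. Then there are $\varepsilon_i\in(0,2^{-i}]$, with $\sum_i\varepsilon_i\|r_i\|<\infty$, such that*
$$\sum_i\xi_i\varepsilon_ir_i\notin\bigcup_jN_j\quad\text{whenever }0<\sup_i|\xi_i|\le1.$$
*In particular, some compact symmetric convex set with infinite-dimensional span meets $\bigcup_jN_j$ only at $0$.*

**Proof.** Once $\varepsilon_1,\dots,\varepsilon_j$ are chosen, the compact set
$$H_j:=\Big\{\sum_{i\le j}\xi_i\varepsilon_ir_i\ \Big|\ \tfrac1j\le\max_{i\le j}|\xi_i|\le1\Big\}$$
is at a distance $d_j>0$ from $N_j$. Choose the $\varepsilon_i\in(0,2^{-i}]$ successively so that $\varepsilon_i\|r_i\|\le2^{-i}\min\{1,d_1,\dots,d_{i-1}\}$.

Let $0<\sup_i|\xi_i|\le1$. For all large $j$, the $j$-th partial sum lies in $H_j$, and the remainder has norm less than $d_j$. So the sum avoids $N_j$ for all large $j$, and hence for all $j$. For the last assertion, take the image of $[-1,1]^{\mathbb N}$ under $\xi\mapsto\sum_i\xi_i\varepsilon_ir_i$. ■

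A reduction is *maximal* if it cannot be continued. Maximal reductions exist, since the subspaces $X_\alpha$ decrease strictly. The next lemma includes an argument from the theory of compactly epi-Lipschitzian sets [2].

**Lemma 7** *Let $X$ be a Banach space, let $g$ satisfy* (i), *and let $0\in\operatorname{dom}f\cap\operatorname{dom}g$. For every maximal reduction of $(f,g)$, the pair $(\hat f,\hat g)$ satisfies (4).*

**Proof.** The convex cone $P:=\mathbb R_+(\operatorname{dom}\hat g-\operatorname{dom}\hat f)$ is dense in $Y$. Otherwise, the Hahn-Banach theorem would give a functional continuing the reduction. If $P=Y$, Theorem B(b) applies. So assume that $P\ne Y$.

For integers $m\ge\max\{1,f(0),g(0)\}$, put
$$C_m:=\{x\in mB_X\mid\hat f(x)\le m\},\quad E_m:=\{x\in mB_X\mid\hat g(x)\le m\},\quad D_m:=E_m-C_m.$$
The convex sets $mD_m$ contain $0$ and increase to $P$.

*We claim that $m\overline{D_m}+Q$ is nowhere dense in $Y$ for each $m$ and each compact $Q\subset Y$.* This set is closed. If it contained a ball of $Y$, we would have $B_Y\subset t\overline{D_m}+Q'$ for some $t>0$ and some compact $Q'\subset Y$. As $P$ is dense, $Q'\subset lD_l+\frac14B_Y$ for some $l$. Consequently, for some $n$,
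$$B_Y\subset nD_n+\tfrac12B_Y.$$
By iteration, each $y\in B_Y$ has the form $n\sum_{j\ge0}2^{-j}(x_j-x_j')$ with $x_j\in E_n$ and $x_j'\in C_n$. These two sets are closed, bounded and convex, so $y\in2nD_n$. Then $P=Y$, a contradiction. The claim is proved.

Now let $(c_j),(w_j)$ be bounded sequences satisfying (8) for $(\hat f,\hat g)$. Put $W:=\overline{\operatorname{co}}\{w_j\}\subset Y$. This set is bounded, and $g$ is bounded above on it. By Lemma 4, assertion (i) and the Eberlein-Šmulian theorem, it suffices to show that $W$ is pinned.

The set $Q_0:=\overline{\operatorname{co}}\{\pm(w_j-c_j)\}$ is compact, and $W\subset C_m+Q_0$ for all large $m$. Hence
$$\operatorname{dom}\hat g-W\subset N:=\bigcup_mN_m,\qquad N_m:=m(\overline{D_m}+Q_0)\cup\big(-m(\overline{D_m}+Q_0)\big).$$
The sets $N_m$ are closed and increasing, and $N$ is stable under multiplication by real numbers. By the claim, $N+R$ is meager in $Y$ for every finite-dimensional subspace $R\subset Y$. We may thus choose successively
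$$r_i\in Y\setminus\big(N+\operatorname{span}\{r_1,\dots,r_{i-1}\}\big).$$
These vectors are linearly independent, and their span meets $N$ only at $0$.

Lemma 6, applied in $Y$, gives a compact symmetric convex set $K\subset Y$, with infinite-dimensional span, such that $K\cap N=\{0\}$. Since $W+K\subset Y$, where $g=\hat g$, condition (9) holds. ■

Let $\Delta:=\{\mu\in\ell_1\mid\mu_i\ge0,\ \sum_{i\ge1}\mu_i=1\}$. The last lemma supplies vectors that almost cancel one another, although no infinite convex combination of them vanishes. Indexing such vectors by a forest is an idea familiar from the study of weak\* derived sets [12].

**Lemma 8** *Let $K\subset X$ be a compact symmetric convex set with infinite-dimensional span. There is a sequence $(b_i)_{i\ge1}\subset K$ such that*

(a) *$\sum_i\mu_ib_i\in K\setminus\{0\}$ for every $\mu\in\Delta$;*

(b) *for all $i,m\ge1$, there is an index $i[m]$ with $-m(b_i+b_{i[m]})\in\overline{\{b_j\mid j\ge1\}}$.*

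**Proof.** We use as index set the countable set $T$ of nonempty finite sequences of positive integers. Write $t\preceq s$ when $s$ extends $t$, and $|s|$ for the length of $s$. Sequences of length one are called roots. For any other $s$, let $m(s)$ be its last entry and $s^-$ the sequence obtained by deleting that entry. Fix a map $\pi$ from the roots onto the non-roots, all of whose fibers are infinite.

Apply Lemma 6, with $N_j=\{0\}$, to a linearly independent sequence in $K$. After halving the rescaled vectors, we obtain $(y_t)_{t\in T}$ with $\sum_t\|y_t\|<\infty$ and
$$\sum_t\xi_ty_t\in K\setminus\{0\}\quad\text{whenever }0<\sup_t|\xi_t|\le2. \tag{10}$$
Define
$$b_s:=y_s-y_{\pi(s)}\ \text{ for a root }s,\qquad b_s:=-b_{s^-}+\frac{y_s}{m(s)}\ \text{ otherwise}.$$

Let $\mu$ be a probability vector on $T$, and put $\sigma_t:=\sum_{s\succeq t}(-1)^{|s|-|t|}\mu_s$. Rearranging an absolutely convergent series gives $\sum_s\mu_sb_s=\sum_t\xi_ty_t$, where
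$$\xi_t=\sigma_t\ \text{ for a root }t,\qquad\xi_t=\frac{\sigma_t}{m(t)}-\sum_{\pi(r)=t}\sigma_r\ \text{ otherwise}.$$
We have $|\xi_t|\le2$. If $\xi$ were zero, $\sigma$ would vanish on the roots, and then everywhere. This is impossible, because $\mu_t=\sigma_t+\sum_{s^-=t}\sigma_s$. Now (10) gives (a), and in particular $b_s\in K$.

For (b), let $s[m]$ be $s$ followed by $m$. Then $-m(b_s+b_{s[m]})=-y_{s[m]}$. This vector is the limit of $b_r$ as $r$ runs through the infinite fiber $\pi^{-1}(s[m])$. ■

**Proof of Theorem 5.** Assume (i), and translate a given pair so that both domains contain $0$. In a separable space, a strictly decreasing transfinite sequence of closed subspaces is countable. So a maximal reduction has countable length, and (ii) follows from Lemma 7 and Theorem 3. The implications (ii) $\Rightarrow$ (iii) $\Rightarrow$ (iv) are immediate.

It remains to prove, in an arbitrary Banach space, that (iv) fails when (i) does. Let $W$ be closed, bounded, convex and not weakly compact, with $\kappa:=\sup_Wg<\infty$, and let $K$ satisfy (9).

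*Step 1: construction of the partner.* We begin with the construction of James [8]. Take $z\in\overline W^{\,w^*}\setminus X$, a number $0<\rho<\operatorname{dist}(z,X)$, and a point $a_0\in W$. Given $a_0,\dots,a_{j-1}$, choose $a_j^*\in B_{X^*}$ vanishing at these points with $\langle z,a_j^*\rangle>\rho$. Then choose $a_j\in W$ with $\langle a_l^*,a_j\rangle>\rho$ for $1\le l\le j$. In this way, for all $j\ge1$,
$$\langle a_j^*,a_i\rangle=0\ \ (0\le i<j),\qquad\langle a_j^*,a_i\rangle>\rho\ \ (i\ge j). \tag{11}$$
With $(b_i)$ from Lemma 8, define for $\mu\in\Delta$
$$a(\mu):=\sum_{i\ge1}\mu_ia_i\in W,\qquad b(\mu):=\sum_{i\ge1}\mu_ib_i\in K\setminus\{0\}.$$

The bounded convex set $C':=\{a(\mu)+b(\mu)\mid\mu\in\Delta\}$ is closed. Indeed, suppose that $a(\mu^n)+b(\mu^n)$ converges. As $K$ is compact, we may assume that $a(\mu^n)$ converges. By (11), the bounded sequence $(a_j^*)$ tends to $0$ uniformly on compact subsets of $\overline{\operatorname{span}}\{a_i\}$. Hence
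$$\rho\,\sup_n\sum_{i\ge j}\mu_i^n\le\sup_n\langle a_j^*,a(\mu^n)\rangle\to0\quad\text{as }j\to\infty.$$
So a subsequence of $(\mu^n)$ converges in $\ell_1$ to a point of $\Delta$, and the original limit lies in $C'$.

It follows that $C:=\operatorname{co}(C'\cup\{a_0\})$ is closed, bounded and convex. Every point of $C$ other than $a_0$ belongs to $W+(K\setminus\{0\})$. By (9), $C\cap\operatorname{dom}g=\{a_0\}$, and so $\partial(\mathrm I_C+g)(a_0)=X^*$. We fix
$$x^*:=Ma_1^*,\quad\text{where }M\rho>\kappa+4-g(a_0). \tag{12}$$

*Step 2: a uniform bound for the approximations.* Let $(f_k),(g_k)\subset\Gamma_0(X)$ converge pointwise to $\mathrm I_C$ and $g$. The sets
$$\Delta_n:=\{\mu\in\Delta\mid f_k(a(\mu)+b(\mu))\le1\ \text{ and }\ g_k(a(\mu))\le\kappa+1\ \text{ for all }k\ge n\}$$
are closed and convex, and they increase to $\Delta$. By Baire's theorem, some $\Delta_n$ has nonempty interior in $\Delta$. This interior contains a finitely supported $\nu$. Thus, for some integer $m\ge1$,
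$$\frac{m\nu+\mu}{m+1}\in\Delta_n\quad\text{for all }\mu\in\Delta.$$

Let $\nu'\in\Delta$ be obtained from $\nu$ by moving the mass at each $i$ to $i[m]$. Increasing $n$, we may assume that $\nu'\in\Delta_n$. By Lemma 8(b) and convexity, there are $\mu^j\in\Delta$ with $b(\mu^j)\to-m\,(b(\nu)+b(\nu'))$. Therefore
$$\eta^j:=\frac{m\nu+\mu^j+m\nu'}{2m+1}\in\Delta_n\quad\text{and}\quad b(\eta^j)\to0.$$

*Step 3: conclusion.* Suppose that $u_k^*\in\partial_1f_k(a_0)$, $v_k^*\in\partial_1g_k(a_0)$ and $u_k^*+v_k^*\to x^*$ along a subsequence. For $k\ge n$, evaluate the two subgradient inequalities at $a(\eta^j)+b(\eta^j)$ and $a(\eta^j)$, respectively, and add them:
$$\langle u_k^*+v_k^*,a(\eta^j)-a_0\rangle+\langle u_k^*,b(\eta^j)\rangle\le\kappa+4-(f_k+g_k)(a_0).$$
By (11), $\langle x^*,a(\eta^j)-a_0\rangle\ge M\rho$. Letting $j\to\infty$ with $k$ fixed, we obtain
$$M\rho-\|u_k^*+v_k^*-x^*\|\operatorname{diam}W\le\kappa+4-(f_k+g_k)(a_0).$$
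Letting $k\to\infty$ contradicts (12). Thus (iv) fails. ■

For linear constraints, no separability is needed.

**Corollary 9** *Let $X$ be a Banach space.*

(a) *If $g\in\Gamma_0(X)$ and $\operatorname{dom}g$ is invariant under translations by a closed subspace $L$ of finite codimension, then assertion* (ii) *of Theorem 5 holds.*

(b) *For a closed subspace $L$, every pair $(f,\mathrm I_L)$ is restorable if and only if $L$ is reflexive or has finite codimension.*

**Proof.** (a) Every symmetric convex set with infinite-dimensional span contains a nonzero vector of $L$. So there are no pinned sets. After translation, $L\subset\operatorname{dom}g$. By (6) and induction, all the functionals of a reduction vanish on $L$, and thus reductions have finite length. Apply Lemma 7 and Theorem 3.

(b) The case of finite codimension follows from (a). If $L$ is reflexive, Lemma 4 gives (4), and Theorem A applies. Suppose that $L$ is nonreflexive and has infinite codimension. Apply Lemma 6 with $N_j=L$ and with vectors that are linearly independent modulo $L$. It shows that $B_L$ is pinned, so (i) fails. ■

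We finish with two examples in separable spaces. In both, $(u_i)$ denotes the sequence of unit vectors.

**Example 2** Let $g=\mathrm I_{B_X}$. A pinned convex set contains no interior point of $B_X$. If the norm is strictly convex, such a set is a singleton, and every pair $(f,g)$ is restorable.

The same conclusion holds for the usual norm of $c_0$. Given $w\in B_{c_0}$, any set $K$ as in (9) contains a vector $v\ne0$, with $\|v\|\le\frac12$, that vanishes on the finite set $\{i\mid|w_i|\ge\frac12\}$. Then $w+v\in B_{c_0}$, so no set is pinned. Yet (4) fails for the indicator function of
$$C=\Big\{x\in c_0\ \Big|\ x_1\ge1+\sum_{i\ge2}2^{-i}|x_i-x_{i+1}|\Big\}.$$
Indeed, $C\cap B_{c_0}=\{u_1\}$, while $(1,1,\dots)$ lies in the weak\* closures of both sets.

In $\ell_1$, the set $\overline{\operatorname{co}}\{u_{2i}\}$ is not weakly compact. It is pinned by $\{\sum_i\xi_i2^{-i}u_{2i+1}\mid|\xi_i|\le1\}$. So some pair $(f,\mathrm I_{B_{\ell_1}})$ is not restorable.

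**Example 3** Let $g$ be the indicator function of the cone of nonnegative sequences. In $c_0$ and in $\ell_1$, assertion (i) fails. To see this, take for $W$ the nonnegative vectors of the unit ball supported on multiples of $3$, and take
$$K=\Big\{\sum_i\xi_i2^{-i}(u_{3i+1}-u_{3i+2})\ \Big|\ |\xi_i|\le1\Big\}.$$

Now consider the James space $J$ of null sequences with finite square variation, for which $J^{**}=J\oplus\mathbb R(1,1,\dots)$. Here (i) holds, although the cone has empty interior and its intersection with $B_J$ is not weakly compact.

Indeed, let $W$ be a closed bounded convex subset of the cone that is not weakly compact. Its weak\* closure contains a sequence with a positive limit. So there are $\eta>0$, an index $i_0$ and points $w^n\in W$ with $w^n_i\ge\eta$ for $i_0\le i\le n$. Any set $K$ as in (9) contains a vector $v\ne0$ with $v_i=0$ for $i<i_0$ and $\sup_i|v_i|\le\eta$. Choose $n_1<n_2<\cdots$ such that $|v_i|\le2^{-j}\eta$ for $i>n_j$. Then $w:=\sum_{j\ge1}2^{-j}w^{n_j}$ belongs to $W$, and $w+v\ge0$. Thus $W$ is not pinned.

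**Remark 1** Separability enters Theorem 5 only to ensure that a maximal reduction has countable length. We do not know whether (i) implies (iii) in every nonseparable Banach space.
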